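# Ideal Equilibria without Joint Quasiconvexity: A One-Deviation Principle for Systems of Vector Quasiequilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ideal solutions of systems of vector quasiequilibrium problems in which several agents may deviate together. Consider a continuous map on a product of convex sets, with values in a locally convex space ordered by a closed convex pointed cone. Suppose that it is properly quasiconvex in each argument, and transversal in the sense that different arguments move it locally in separated cones of directions. We prove that, on every product of compact convex sets, it has an ideal minimizer, and that every coordinatewise ideal minimizer is one. The conclusion can fail if transversality fails at a single point. We also characterize the continuous objectives which have an ideal solution under all continuous compact product constraints with convex values. For transversal payoffs, we obtain ideal saddle points, minimax equalities, and Debreu-type equilibria between teams. Finally, we prove a local converse to dynamic programming for smooth maps in finite dimensions.

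**Key Words.** Systems of vector quasiequilibrium problems, ideal solutions, properly quasiconvex functions, one-deviation principle, vector saddle points, Debreu-type equilibrium problems, dynamic programming.

## 1. Introduction and Formulations

In 2000, Fu (Ref. 1) obtained strong, or ideal, solutions of vector quasiequilibrium problems whose data are properly quasiconvex in the sense of Ferro (Ref. 2). Such a solution is optimal for all the criteria at once. Ansari, Lin, and Su (Ref. 3) carried this result over to systems with any number of agents, and applied it to saddle points and Debreu-type equilibria. Yang and Pu (Ref. 4) treated systems without assuming a weak* compact base for the dual cone. Other existence results for ideal solutions rest on asymptotic analysis (Ref. 5) or slope conditions (Ref. 6). For ideal Nash equilibria and their stability, see Refs. 7–8.

Proper quasiconvexity is close to a scalar assumption: for a pointed cone in $\mathbb R^m$, it forces the derivative to have rank at most one (Lemma 2.2). It therefore misses the best-known ideal solutions, namely optimal policies of Markov decision processes and stochastic games (Refs. 9–10), which are optimal from all initial states at once.

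However, the value function of such a process is properly quasiconvex in the action chosen at any one state; this follows from the line theorem of Ref. 11. Proper quasiconvexity *in each argument* is precisely the hypothesis of Theorem 5.1 in Ref. 3, which yields a point that no single agent can improve. To exclude joint deviations, one usually appeals to a Bellman equation (Ref. 12) or to joint convexity and differentiability (Ref. 13).

Our main result, Theorem 4.1, shows that the vector character of the payoff can replace both. For a continuous payoff which is properly quasiconvex in each argument, it is enough that different agents move the payoff in different directions. The simplest case concerns two $C^1$ functions $u,v$ on a finite product of compact convex Euclidean sets. Suppose that
$$\nabla_i v=r_i\nabla_i u,$$
where the functions $r_i$ are continuous and pairwise distinct at every point. If $u$ is quasiconvex in each argument, then every coordinatewise minimizer of $u$ is a global minimizer.

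In Section 3, we prove an existence theorem for systems, and show that its convexity hypothesis is necessary if a fixed objective is to have solutions under all admissible constraints. In Section 4, we prove the main result, which verifies that hypothesis from properties of single arguments. Sections 5 and 6 treat saddle points and Debreu-type equilibria. Section 6 also shows that dynamic programming is the general local model. In finite dimensions, near each point of a dense open set, a smooth map which is properly quasiconvex in each argument for a pointed cone is a function of the value of a dynamic program. This function is increasing for an arbitrarily slight enlargement of the cone.

Two further lines of work are related. On a finite Boolean cube, the one-deviation property of an injective function can be tested on two-dimensional faces (Refs. 14–15). A different converse to dynamic programming, which characterizes the compatible uncertainty sets of a robust Markov decision process, is given in Ref. 16.

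Throughout, vector spaces are real, Hausdorff, and locally convex. Cones are closed and convex. For a cone $C\subseteq Z$, we write $z\le z'$ if $z'-z\in C$, and we denote the dual cone by $C^*$. Thus, $z\in C$ if and only if $\xi z\ge0$ for all $\xi\in C^*$. The cone is pointed if $C\cap(-C)=\{0\}$.

Let $I$ be any set of agents. For $i\in I$, let $X_i$ be a nonempty convex subset of a vector space. For $J\subseteq I$, put $X_J=\prod_{i\in J}X_i$, and let $X=X_I$, with the product topology. We write $x=(x^J,x_J)=(x^i,x_i)$. A *box* is a product of nonempty compact convex sets $B_i\subseteq X_i$. The box spanned by $a,b\in X$ is
$$[a,b]=\prod_{i\in I}[a_i,b_i].$$

A constraint map $S=\prod_iS_i$ is *admissible* if each $S_i:X\to2^{X_i}$ is upper and lower semicontinuous, has nonempty compact convex values, and has its range in a compact subset of $X_i$. We put $S_J=\prod_{i\in J}S_i$.

Let $I$ be partitioned into *teams*. For each team $J$, let $C_J:X\to2^{Z_J}$ be a cone-valued map and let $f_J:X\times X_J\to Z_J$. Our system of vector quasiequilibrium problems is as follows.

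**(SVQEP)** Find $\bar x\in S(\bar x)$ such that, for each team $J$,
$$f_J(\bar x,y)\in C_J(\bar x),\quad\forall y\in S_J(\bar x).$$

With one team, a fixed cone, and $f(x,y)=\varphi(y)-\varphi(x)$, we get the vector quasioptimization problem.

**(VQOP)** Find $\bar x\in S(\bar x)$ such that $\varphi(\bar x)\le\varphi(y)$, $\forall y\in S(\bar x)$.

**Remark 1.1.** Problem (SSGVQEP)(I) of Ref. 3 is the case of (SVQEP) in which each variable $x_i$ and each variable $y_i$ of that problem forms a team by itself.

## 2. Preliminaries

Let $Z$ be ordered by a cone $C$. The notions introduced for $X$ apply equally to each $X_J$.

**Definition 2.1.** See Ref. 2. A map $\varphi$ from a convex set to $Z$ is *properly quasiconvex* if $\varphi(x)\le\varphi(a)$ or $\varphi(x)\le\varphi(b)$ whenever $x$ lies on the line segment joining $a$ and $b$.

**Definition 2.2.** Let $\varphi:X\to Z$, let $B$ be a box, and let $x\in B$.

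(i) $x$ is an *ideal minimizer* on $B$ if $\varphi(x)\le\varphi(y)$ for all $y\in B$.

(ii) $x$ is a *coordinatewise minimizer* on $B$ if $\varphi(x)\le\varphi(x^i,y_i)$ for all $i$ and all $y_i\in B_i$.

The map $\varphi$ has the *one-deviation property* if (ii) implies (i) on every box.

**Definition 2.3.** A set $A\subseteq X$ is *box-connected* if any $a,b\in A$ lie in a connected subset of $A\cap[a,b]$. A map $\varphi:X\to Z$ is *properly quasiconvex on boxes* if any $a,b\in X$ lie in a connected subset of
$$L(a,b)=\{x\in[a,b]:\varphi(x)\le\varphi(a)\ \text{or}\ \varphi(x)\le\varphi(b)\}.$$

For one factor, these notions are convexity and proper quasiconvexity. In general, proper quasiconvexity on boxes follows from proper quasiconvexity and implies proper quasiconvexity in each argument.

**Lemma 2.1.** Let $\varphi$ be continuous and properly quasiconvex on boxes. Then, its ideal minimizers on any box $B$ form a nonempty compact box-connected set $M$.

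**Proof.** The sets $A(a)=\{x\in B:\varphi(x)\le\varphi(a)\}$, $a\in B$, are compact, and $M$ is their intersection. A connected subset of $A(a)\cup A(b)$ containing $a$ and $b$ must contain a point $c\in A(a)\cap A(b)$. Then, $A(c)\subseteq A(a)\cap A(b)$. Hence, the family has the finite intersection property, and $M\ne\emptyset$. If $a,b\in M$, then $L(a,b)\subseteq M$. □

**Remark 2.1.** A continuous map on a compact segment is properly quasiconvex if and only if it is nonincreasing up to some point $t_0$ and nondecreasing after it. Sufficiency is clear. For necessity, let $t_0$ be an ideal minimizer. If $s$ lies between $t_0$ and $t$, then either $\varphi(s)\le\varphi(t)$ or $\varphi(s)\le\varphi(t_0)\le\varphi(t)$.

**Lemma 2.2.** Let $C\subseteq\mathbb R^m$ be pointed, and let $\varphi$ be a properly quasiconvex differentiable map from an open convex Euclidean set to $\mathbb R^m$. Then, the range of $D\varphi(x)$ is $\{0\}$ or a line spanned by a vector of $C$.

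**Proof.** For each direction $h$ and each small $t>0$, one of the vectors $\varphi(x\pm th)-\varphi(x)$ belongs to $C$. Thus, the range lies in $C\cup(-C)$. There is a linear functional which is positive on $C\setminus\{0\}$, and it is injective on this range. □

A compact space is *acyclic* if it has the rational Čech cohomology of a point. For one-dimensional factors, the next lemma belongs to the theory of Menger-connected sets; compare Refs. 17–18.

**Lemma 2.3.** A nonempty compact box-connected set $A$ is acyclic.

**Proof.** Box-connectedness passes to projections onto subproducts and to sections with one coordinate fixed. For finite $I$, we use induction on $|I|$. The projection of $A$ onto the first factor is convex, and its fibers are acyclic by induction. The Vietoris–Begle theorem (Ref. 19) states that a continuous surjection between compact Hausdorff spaces with acyclic fibers induces an isomorphism in cohomology. Hence, $A$ is acyclic.

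For arbitrary $I$, the set $A$ is the inverse limit of its finite projections. Čech cohomology is continuous under inverse limits of compact Hausdorff spaces (Ref. 19), and the claim follows. □

We use the following fixed-point theorem.

**Theorem 2.1.** See Ref. 20. Let $Y$ be a nonempty convex subset of a locally convex space. Let $\Phi:Y\to2^Y$ be upper semicontinuous, with nonempty compact acyclic values and with range in a compact subset of $Y$. Then, $\Phi$ has a fixed point.

## 3. Existence Results for Solutions of (SVQEP)

The use of topologically trivial sets of best replies goes back to Debreu (Ref. 21). Here, it leads to an exact condition on the payoff.

**Theorem 3.1.** Let $S$ be admissible. For each team $J$, assume that:

(i) the cone-valued map $C_J$ has a closed graph;

(ii) $f_J$ is continuous, and $f_J(x,x_J)\in C_J(x)$ for all $x\in X$;

(iii) for each $x\in X$, the map $f_J(x,\cdot)$ is properly quasiconvex on boxes with respect to $C_J(x)$.

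Then, (SVQEP) has a solution.

**Proof.** Let $\Phi_J(x)$ be the set of ideal minimizers of $f_J(x,\cdot)$ on $S_J(x)$, with respect to $C_J(x)$. By Lemma 2.1, it is nonempty, compact, and box-connected. So is $\Phi(x)=\prod_J\Phi_J(x)$, which is therefore acyclic by Lemma 2.3.

We show that $\Phi_J$ has a closed graph. The map $S_J$ is lower semicontinuous and has a closed graph. If $y\in S_J(x)\setminus\Phi_J(x)$, there is $z\in S_J(x)$ with
$$f_J(x,z)-f_J(x,y)\notin C_J(x).$$
By (i) and (ii), this relation persists for $(x',y',z')$ near $(x,y,z)$. By lower semicontinuity, $S_J(x')$ contains such a point $z'$ when $x'$ is near $x$. Hence, $y'\notin\Phi_J(x')$ for $(x',y')$ near $(x,y)$.

Thus, $\Phi$ has a closed graph and its range lies in a compact subset of $X$, so it is upper semicontinuous. Theorem 2.1 gives $\bar x\in\Phi(\bar x)$. For $y\in S_J(\bar x)$,
$$f_J(\bar x,y)\in f_J(\bar x,\bar x_J)+C_J(\bar x)\subseteq C_J(\bar x).\qquad\square$$

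By Remark 1.1, this contains Theorem 3.1 of Ref. 3.

**Theorem 3.2.** Let $\varphi:X\to Z$ be continuous. Then, (VQOP) has a solution for every admissible $S$ if and only if $\varphi$ is properly quasiconvex on boxes.

**Proof.** Sufficiency follows from Theorem 3.1. For necessity, suppose that $a$ and $b$ lie in different components of the compact set $L(a,b)$. This set is then the union of disjoint compact sets $L_a\ni a$ and $L_b\ni b$. Since $X$ is completely regular, there is a continuous $\tau:X\to[0,2]$ equal to $2$ on $L_a$ and to $0$ on $L_b$. Define
$$S_i(x)=\{a_i+s(b_i-a_i):\max(0,\tau(x)-1)\le s\le\min(1,\tau(x))\}.$$
The map $S$ is admissible. Each $S(x)$ lies in $[a,b]$ and contains $a$ or $b$. Hence, any solution $\bar x$ belongs to $L(a,b)$. But $S(x)=\{b\}$ on $L_a$ and $S(x)=\{a\}$ on $L_b$, so $\bar x\in S(\bar x)$ is impossible. □

**Corollary 3.1.** Let $\varphi$ be continuous and properly quasiconvex in each argument. If it has the one-deviation property, then it is properly quasiconvex on boxes.

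**Proof.** Let $S$ be admissible. Apply Theorem 3.1 to one-member teams, with $f_i(x,y_i)=\varphi(x^i,y_i)-\varphi(x)$. We get a coordinatewise minimizer $\bar x$ on the box $S(\bar x)$. By the one-deviation property, it solves (VQOP). Now, apply Theorem 3.2. □

## 4. One-Deviation Principle

In this section, $C$ is pointed. We first say what it means for the agents to act in different directions.

**Definition 4.1.** A finite family of cones $(K_i)_{i\in N}$ in $Z$ is *separated* if every $M\subseteq N$ with $|M|\ge2$ can be split into nonempty sets $M^+,M^-$ such that some $\lambda\in Z^*$ satisfies
$$\lambda>0\ \text{on}\ K_i\setminus\{0\}\quad(i\in M^+),\qquad\lambda<0\ \text{on}\ K_i\setminus\{0\}\quad(i\in M^-).$$

For example, finitely many subcones of $\mathbb R^2_+$ are separated whenever any two of them meet only at the origin. Linear independence of the whole family is not required.

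**Definition 4.2.** A map $\varphi:X\to Z$ is *transversal* if, for each $p\in X$ and each finite $N\subseteq I$, there are convex neighborhoods $U_i$ of $p_i$ in $X_i$ and a separated family of cones $K_i\subseteq C$, $i\in N$, with the following property. On $\prod_{i\in N}U_i$, the map $\varphi(p^N,\cdot)$ is properly quasiconvex in $x_i$ with respect to $K_i$, for each $i\in N$.

The definition involves no differentiability. In the differentiable case, it can be checked through the following pairwise condition.

**(D)** There are continuous maps $d_i:X\to C\setminus\{0\}$ such that $d_i(x)$ and $d_j(x)$ are linearly independent for all $x$ and all $i\ne j$. Along each open segment on which only $x_i$ varies, $\varphi$ is differentiable, and its derivative at $x$ is a multiple of $d_i(x)$.

**Proposition 4.1.** Let $Z$ be normed. A continuous map which is properly quasiconvex in each argument and satisfies (D) is transversal.

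**Proof.** Fix $p$ and $N$. Since $-d_i(p)\notin C$, some element of $C^*$ is positive at $d_i(p)$. Adding these elements, we get $\xi\in C^*$ with $\xi d_i(p)>0$ for all $i\in N$. The vectors $d_i(p)/\xi d_i(p)$ are distinct, so some $\eta\in Z^*$ takes distinct values at them.

Let $K_i$ be the intersection of $C$ with the cone generated by a small closed ball around $d_i(p)$. For small radii, $\xi>0$ on $K_i\setminus\{0\}$, and the values of $\eta/\xi$ on these sets lie in pairwise disjoint compact intervals. The functionals $\eta-c\xi$, with $c$ between two intervals, show that the family is separated.

Choose the neighborhoods so that each $d_i(x)$ stays in its ball. On a segment in the $i$th argument, Remark 2.1 gives a nonincreasing part and a nondecreasing part. On the latter, the derivative belongs to
$$C\cap\mathbb Rd_i(x)=\mathbb R_+d_i(x)\subseteq K_i.$$
The mean value theorem, applied to $\zeta\varphi$ for every $\zeta\in K_i^*$, shows that $\varphi$ is nondecreasing there with respect to $K_i$. The other part is symmetric. Remark 2.1, applied with $K_i$, finishes the proof. □

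We can now state the main result.

**Theorem 4.1.** Let $I$ be arbitrary, let $C$ be pointed, and let $\varphi:X\to Z$ be continuous, properly quasiconvex in each argument, and transversal. Then:

(i) $\varphi$ has the one-deviation property;

(ii) $\varphi$ is properly quasiconvex on boxes.

In particular, $\varphi$ has an ideal minimizer on every box, and (VQOP) has a solution for every admissible $S$.

The proof needs two lemmas. The first rests on the observation that a separating functional turns a problem of common interest into a zero-sum game, whose saddle points are interchangeable.

**Lemma 4.1.** Let $B=\prod_{i\in N}B_i$ be a box with $N$ finite, and let $(K_i)_{i\in N}$ be a separated family of subcones of $C$. Let $\varphi:B\to Z$ be continuous and properly quasiconvex in each $x_i$ with respect to $K_i$. With coordinatewise minimizers understood with respect to $C$:

(a) $\varphi$ takes the same value at all coordinatewise minimizers on $B$;

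(b) if $\lambda\in Z^*$ is positive on every $K_i\setminus\{0\}$, then the coordinatewise minimizers are exactly the minimizers of $\lambda\varphi$ on $B$.

**Proof.** We first show that (a) implies (b). Let $x$ minimize $\lambda\varphi$ on $B$; such a point exists by compactness. By Lemma 2.1, $\varphi(x^i,\cdot)$ has an ideal minimizer $y_i$ on $B_i$ with respect to $K_i$. The vector $\varphi(x)-\varphi(x^i,y_i)$ lies in $K_i$, and $\lambda$ is nonpositive at it. It is therefore zero. Thus, $x$ is a coordinatewise minimizer. By (a), every other coordinatewise minimizer has the same value, so it also minimizes $\lambda\varphi$.

We prove (a) by induction on $|N|$. For $|N|=1$, it follows from pointedness. Otherwise, take a splitting $N=N^+\cup N^-$ and a functional $\lambda$ as in Definition 4.1. Write $x=(p,q)$ accordingly, and put $h=\lambda\varphi$.

Apply the induction hypothesis (b) to $N^+$ with $\lambda$, and to $N^-$ with $-\lambda$. It shows that the coordinatewise minimizers of $\varphi(\cdot,q)$ are the minimizers of $h(\cdot,q)$, while those of $\varphi(p,\cdot)$ are the maximizers of $h(p,\cdot)$. For two coordinatewise minimizers $(p,q)$ and $(p',q')$ on $B$, we get
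$$h(p,q)\le h(p',q)\le h(p',q')\le h(p,q')\le h(p,q).$$
Equality holds throughout. Hence, both $p$ and $p'$ minimize $h(\cdot,q)$, and both $q$ and $q'$ maximize $h(p',\cdot)$. The induction hypothesis now gives
$$\varphi(p,q)=\varphi(p',q)=\varphi(p',q').\qquad\square$$

The second lemma passes from small boxes to large ones. It allows the function to have flat pieces.

**Lemma 4.2.** Let $Q=[0,1]^n$, and let $u:Q\to\mathbb R$ be continuous and quasiconvex in each variable. Suppose that each point of $Q$ has a relative neighborhood such that, on every box inside it, coordinatewise minimizers of $u$ are minimizers. Then, every coordinatewise minimizer of $u$ on $Q$ is a minimizer on $Q$.

**Proof.** Choose $\delta>0$ such that each box with sides of length at most $\delta$ lies in one of these neighborhoods. Call such boxes *small*. A *move* changes at most one coordinate of a point.

Fix $c\in\mathbb R$. Put $F=\{u\le c\}$ and $G=\{u<c\}$, and let $W$ be a component of $G$. The set $W$ is open in $Q$ and path-connected.

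*Step 1. If $p\in F$, $w\in W$, and $[p,w]$ is small, then some move takes $p$ into $W\cap[p,w]$.*

By Corollary 3.1, the restriction of $u$ to $[p,w]$ is properly quasiconvex on boxes. Therefore, $G\cap[p,w]$ is connected, and so it lies in $W$. If $u(p)<c$, the trivial move works. If $u(p)=c$, then $p$ is not a minimizer on $[p,w]$. Hence, some move inside this box lowers $u$, and it ends in $W$.

*Step 2. The set $A$ of points of $F$ from which some move leads into $W$ is open and closed in $F$.*

It is open because $W$ is open. Let $p_k\in A$ converge to $p$. Passing to a subsequence, we find points $w_k\in W$ which converge to some $q$ and differ from $p_k$ at most in one fixed coordinate $i$. The point $q$ belongs to $F$ and to the line $\Lambda$ through $p$ in direction $i$. By quasiconvexity, the segment from $q$ to $p$ lies in $F$.

Suppose that $p\notin A$. Then, $\Lambda\cap W=\emptyset$. Step 1, applied to $q$ and $w_k$ for large $k$, gives a move of length at most $\delta$ from $q$ into $W$. This move leaves $\Lambda$, so it has a direction $j\ne i$.

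Divide the segment by points $q=q_0,q_1,\dots,q_r=p$ at consecutive distances at most $\delta$. Assume that a move in direction $j$, of length at most $\delta$, takes $q_s$ to $w\in W$. The box $[q_{s+1},w]$ is small and extends only in the directions $i$ and $j$. By Step 1, a move inside it takes $q_{s+1}$ into $W$. This move must leave $\Lambda$, so it again has direction $j$ and length at most $\delta$. By induction, $p\in A$, a contradiction.

*Step 3. If $u(y)<u(x)$, then some move from $x$ lowers $u$.*

Let $c$ be the infimum of the numbers $c'$ for which $x$ and $y$ lie in one component of $\{u\le c'\}$. Then, $c\ge u(x)>u(y)$. For $c'>c$, these components are nested, compact, and connected. Their intersection is a connected subset of $F=\{u\le c\}$ containing $x$ and $y$.

Let $W$ be the component of $y$ in $G=\{u<c\}$. By Step 2, some move takes $x$ into $W$. If $u(x)<c$, the segment traced by this move lies in $G$, so $x\in W$. The maximum of $u$ on a path from $x$ to $y$ in $W$ is then less than $c$, contrary to the definition of $c$. Hence, $u(x)=c$, and the move lowers $u$. □

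**Proof of Theorem 4.1.** Let $\bar x$ be a coordinatewise minimizer on a box $B$. We must show that $\varphi(\bar x)\le\varphi(y)$ for all $y\in B$. The points which differ from $\bar x$ in finitely many coordinates are dense in $B$, and $C$ is closed. So, we may assume that $y$ is such a point, and identify $Q=[\bar x,y]$ with a finite-dimensional cube.

Since $C$ is pointed, $C^*$ separates the points of $Z$. The open sets
$$\{(x,x')\in Q^2:\xi\varphi(x)\ne\xi\varphi(x')\},\quad\xi\in C^*,$$
therefore cover the set of pairs with $\varphi(x)\ne\varphi(x')$. As $Q^2$ is second countable, countably many functionals $\xi_k$ suffice. Choose $c_k>0$ so that $u_0=\sum_kc_k\xi_k\varphi$ converges uniformly on $Q$.

Fix $\xi\in C^*$ and $\varepsilon>0$, and put $u=\xi\varphi+\varepsilon u_0$. This function is continuous. If $\varphi(x)\le\varphi(x')$, then $u(x)\le u(x')$, with equality exactly when $\varphi(x)=\varphi(x')$. Consequently, $u$ is quasiconvex in each variable. Each one-variable section of $\varphi$ has an ideal minimizer on every compact interval. It follows that $u$ and $\varphi$ have the same coordinatewise minimizers on every box in $Q$.

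Consider a box in $Q$ contained in one of the neighborhoods of Definition 4.2. By Lemma 4.1(a), all coordinatewise minimizers of $u$ on this box have the same value. Since they include a minimizer of $u$, they are all minimizers. Lemma 4.2 now gives $u(\bar x)\le u(y)$.

Letting $\varepsilon\to0$, we obtain $\xi\varphi(\bar x)\le\xi\varphi(y)$ for every $\xi\in C^*$. This proves (i). Corollary 3.1 gives (ii). The remaining assertions follow from Lemma 2.1 and Theorem 3.2. □

Combining Proposition 4.1 with Theorems 3.2 and 4.1, we obtain an exact criterion.

**Corollary 4.1.** Let $Z$ be normed, let $C$ be pointed, and let $\varphi$ be continuous and satisfy (D). Then, (VQOP) has a solution for every admissible $S$ if and only if $\varphi$ is properly quasiconvex in each argument.

The next consequence is a test for global optimality in scalar problems.

**Corollary 4.2.** Let $X$ be a finite product of compact convex Euclidean sets, and let $u,v$ be real $C^1$ functions near $X$. Suppose that $\nabla_iv=r_i\nabla_iu$ on $X$, where the functions $r_i:X\to\mathbb R$ are continuous and pairwise distinct at every point. If $u$ is quasiconvex in each argument, then it has the one-deviation property.

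**Proof.** Choose a constant $M$ with $r_i+M>0$ on $X$ for all $i$. Put $\varphi=(u,v+Mu)$ and $C=\mathbb R^2_+$. Along a segment in one argument, the derivatives of the two components have the same sign. Hence, $\varphi$ is properly quasiconvex in each argument, and it has the same coordinatewise minimizers as $u$. Condition (D) holds with $d_i=(1,r_i+M)$. Apply Proposition 4.1 and Theorem 4.1. □

For scalar variables, $\nabla_iv=r_i\nabla_iu$ is the relation between a conserved density and its flux for a diagonal hyperbolic system (Ref. 22). The following example uses classical solutions of this relation, of Euler–Poisson–Darboux type.

**Example 4.1.** Let $X_1,\dots,X_n$ be pairwise disjoint compact intervals, let $b_i>1$, and let $\mu$ be a finite positive measure with compact support in $\mathbb R$. Put
$$g_t(x)=\prod_i|x_i-t|^{b_i},\qquad\sigma(x)=\sum_ib_ix_i,$$
$$u=\int g_t\,d\mu(t),\qquad v=\int(\sigma+t)g_t\,d\mu(t).$$
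Since $(x_i-t)\partial_ig_t=b_ig_t$, we have $\partial_iv=(x_i+\sigma)\partial_iu$. The function $u$ is convex in each variable. By Corollary 4.2, every point satisfying the first-order conditions for a minimum on $X$ is a global minimizer.

In general, $u$ is not quasiconvex; take $u=x_1^2x_2^2$ on $[1,2]\times[3,4]$. For even exponents and free ordered nodes, the minimization of $u$ is the problem of Gaussian quadrature with multiple nodes, for which uniqueness is classical (Ref. 23).

**Example 4.2.** Transversality cannot be dropped even at one point. On $[-1,1]^2$, let $\varphi=(u,40u+v)$ and $C=\mathbb R^2_+$, where
$$u=x^2+y^2-4xy,\qquad v=11(x^4-y^4)-32(x^3y-xy^3).$$
Then, $v_x=r_1u_x$ and $v_y=r_2u_y$, with
$$r_1=22x^2-4xy-8y^2,\qquad r_2=8x^2+4xy-22y^2.$$
Since $|r_i|\le34$ and $u$ is convex in each variable, $\varphi$ is properly quasiconvex in each argument. The directions $(1,40+r_i)$ are independent except at the origin, because $r_1-r_2=14x^2-8xy+14y^2$.

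The origin is a coordinatewise minimizer with value $(0,0)$. However, $\varphi(a)=\varphi(-a)=(-2,-80)$ for $a=(1,1)$. Moreover, $L(a,-a)$ misses the line $x+y=0$, on which $u\ge0$. Thus, both (i) and (ii) of Theorem 4.1 fail. By Theorem 3.2, (VQOP) has no solution for some admissible $S$.

## 5. Systems of Vector Saddle-Point Problems

Suppose that the teams are grouped in opposing pairs $(J,L)$, with $Z_L=Z_J$ and $C_L=C_J$. For each pair, let $\ell_J:X_J\times X_L\to Z_J$. We consider the following system.

**(SVQSPP)** Find $\bar x\in S(\bar x)$ such that, for each pair $(J,L)$,
$$\ell_J(y,\bar x_L)-\ell_J(\bar x_J,\bar x_L)\in C_J(\bar x),\quad\forall y\in S_J(\bar x),$$
$$\ell_J(\bar x_J,\bar x_L)-\ell_J(\bar x_J,z)\in C_J(\bar x),\quad\forall z\in S_L(\bar x).$$

**Theorem 5.1.** Let $S$ be admissible. For each pair $(J,L)$, assume that:

(i) $C_J$ has a closed graph and pointed values, and $\ell_J$ is continuous;

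(ii) for each $x\in X$, the maps $\ell_J(\cdot,x_L)$ and $-\ell_J(x_J,\cdot)$ are properly quasiconvex in each argument and transversal, with respect to $C_J(x)$.

Then, (SVQSPP) has a solution.

**Proof.** Put
$$f_J(x,y)=\ell_J(y,x_L)-\ell_J(x_J,x_L),\qquad f_L(x,z)=\ell_J(x_J,x_L)-\ell_J(x_J,z).$$
By Theorem 4.1, these maps satisfy condition (iii) of Theorem 3.1. Its other conditions are immediate. □

No transversality is required between members of opposing teams.

**Corollary 5.1.** Under the assumptions of Theorem 5.1, there is $\bar x\in S(\bar x)$ such that, for every pair $(J,L)$ and every continuous $g:Z_J\to\mathbb R$ which is nondecreasing with respect to $C_J(\bar x)$,
$$\min_{y\in S_J(\bar x)}\max_{z\in S_L(\bar x)}g(\ell_J(y,z))=g(\ell_J(\bar x_J,\bar x_L))=\max_{z\in S_L(\bar x)}\min_{y\in S_J(\bar x)}g(\ell_J(y,z)).$$

**Proof.** If $\bar x$ solves (SVQSPP), then $(\bar x_J,\bar x_L)$ is a saddle point of the continuous function $g\circ\ell_J$ on the compact set $S_J(\bar x)\times S_L(\bar x)$. □

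**Remark 5.1.** The function $g\circ\ell_J$ need not be quasiconvex in $y$ or quasiconcave in $z$. Without transversality, convexity in each argument does not give the equality. On $[-1,1]^2\times[-1,1]$, take
$$\ell(y,z)=y_1^2+y_2^2-4y_1y_2+z(y_1+y_2).$$
With $s=|y_1+y_2|\le2$, we have $\max_z\ell\ge s-s^2/2\ge0$. The points $y=\pm(1,1)$ show that $\min_y\ell\le-2$ for every $z$.

## 6. Debreu-Type Equilibrium Problem and Dynamic Programming

Let each team have a payoff $\varphi_J:X\to Z_J$.

**(Debreu VEP)** Find $\bar x\in S(\bar x)$ such that, for each team $J$,
$$\varphi_J(\bar x^J,y)-\varphi_J(\bar x)\in C_J(\bar x),\quad\forall y\in S_J(\bar x).$$

**Theorem 6.1.** Let $S$ be admissible. For each team $J$, assume that:

(i) $C_J$ has a closed graph and pointed values, and $\varphi_J$ is continuous;

(ii) for each $x\in X$, the map $\varphi_J(x^J,\cdot)$ is properly quasiconvex in each argument and transversal, with respect to $C_J(x)$.

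Then, (Debreu VEP) has a solution. Moreover, a point $\bar x\in S(\bar x)$ is a solution as soon as the required relations hold for deviations by single agents.

**Proof.** Put $f_J(x,y)=\varphi_J(x^J,y)-\varphi_J(x)$. Existence follows from Theorems 4.1(ii) and 3.1. The last assertion is Theorem 4.1(i). □

**Example 6.1.** Consider a stochastic game with finitely many players, states, and actions, and with discount factor $\beta\in(0,1)$. Regard each player as a team with one agent per state, who chooses the mixed action at that state. For a stationary profile $x$, let $P(x)$ be the transition matrix and let $c_J(x)$ be the vector of stage costs. The vector of discounted costs, ordered componentwise, is
$$\varphi_J(x)=(\mathrm{Id}-\beta P(x))^{-1}c_J(x).$$
Let $d_s(x)\ge0$ be column $s$ of the inverse matrix. If $y$ differs from $x$ only in the action of player $J$ at state $s$, then
$$\varphi_J(y)-\varphi_J(x)=\Delta(y)\,d_s(y),\qquad\Delta(y)=[c_J(y)+\beta P(y)\varphi_J(x)-\varphi_J(x)]_s.$$
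The function $\Delta$ is affine in that action and vanishes at $x$. It is therefore nonnegative at one end of any segment through $x$, which proves proper quasiconvexity in each argument. The columns $d_s(x)$ are independent, so (D) holds.

Thus, Theorems 5.1 and 6.1 contain the existence of stationary saddle points and equilibria due to Shapley and Fink (Refs. 9–10), with deviations taken among stationary strategies. They also allow admissible statewise constraints which depend on the whole profile.

We finish by showing that nonlinear versions of this example give the general local model. Let $I$ be finite and partitioned into $k$ groups, called *states*. Write $x_{[s]}$ for the variables of group $s$.

Following Denardo (Ref. 12), a *dynamic program* consists of a closed cube $V\subseteq\mathbb R^k$ and continuous real functions $H_s(x_{[s]},z)$, $z\in V$, such that the maps
$$T_x(z)=(H_s(x_{[s]},z))_{s=1}^k$$
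send $V$ into itself, preserve the componentwise order, and are contractions in the maximum norm with a common constant. Its *value function* $w(x)$ is the fixed point of $T_x$. Iteration gives
$$T_y(z)\ge z\ \Rightarrow\ w(y)\ge T_y(z),\qquad T_y(z)\le z\ \Rightarrow\ w(y)\le T_y(z).\tag{1}$$

Call the program *quasiconvex* if each $H_s(\cdot,z)$ is quasiconvex in each $x_i$. In this case, let $x$ lie on a segment in one argument. One endpoint $y$ satisfies $T_y(w(x))\ge w(x)$, so $w(y)\ge w(x)$ by (1). Hence, $\Gamma\circ w$ is properly quasiconvex in each argument for every order-preserving $\Gamma$. The converse is as follows.

**Theorem 6.2.** Let $X$ be a finite product of open convex Euclidean sets. Let $\varphi:X\to\mathbb R^m$ be of class $C^\infty$ and properly quasiconvex in each argument with respect to a pointed cone $C$. Let $C'$ be any cone with $C\setminus\{0\}\subseteq\operatorname{int}C'$. Then, each point $p$ of a dense open subset of $X$ has a box neighborhood on which either $\varphi$ is constant or
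$$\varphi=\Gamma\circ w.$$
Here, $w$ is the value function of a smooth quasiconvex dynamic program, and $\Gamma:V\to\mathbb R^m$ is smooth and order-preserving with respect to $C'$. There is one state for each distinct line among the ranges of the partial derivatives $D_i\varphi(p)$, and an agent with $D_i\varphi(p)\ne0$ belongs to the state of its line.

**Proof.** The use of the Frobenius theorem below follows its use for product structures in mechanism design (Ref. 24).

*Step 1: States.* Choose a linear functional $\xi$ which is positive on $C\setminus\{0\}$, and put $u=\xi\varphi$. By Lemma 2.2, wherever $D_i\varphi\ne0$, we have $D_i\varphi=d_iD_iu$ with $d_i\in C$ smooth and $\xi d_i=1$.

Remove from $X$ the boundaries of the finitely many closed sets
$$\{D_i\varphi=0\},\qquad\{\operatorname{rank}(D_i\varphi,D_j\varphi)\le1\}.$$
A dense open set remains. Near any of its points $p$, each displayed condition holds everywhere or nowhere. If all $D_i\varphi$ vanish, then $\varphi$ is locally constant. Otherwise, group the agents with $D_i\varphi\ne0$ according to $d_i$, and add the other agents to any group. Near $p$,
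$$d\varphi=\sum_{s=1}^kd_s\alpha_s,$$
where $\alpha_s\ne0$ is the partial differential of $u$ in $x_{[s]}$, and the vectors $d_s$ are pairwise independent.

*Step 2: Value function.* Let $\mathcal D_s$ consist of the tangent vectors in the directions $x_{[s]}$ which are annihilated by $\alpha_s$. Then,
$$\mathcal D=\bigoplus_s\mathcal D_s=\bigcap_s\ker\alpha_s$$
has codimension $k$. Vector fields in $\mathcal D_s$ and $\mathcal D_t$ annihilate $\varphi$, and so does their bracket. The bracket has components only in the groups $s$ and $t$. Since the directions are nonzero and pairwise independent, it lies in $\mathcal D$. Thus, $\mathcal D$ is involutive.

By the Frobenius theorem, there is a submersion $w$ from a neighborhood of $p$ to $\mathbb R^k$ with $w(p)=0$ and $\ker dw=\mathcal D$. Locally, $\varphi=\Gamma\circ w$ with $\Gamma$ smooth, and
$$\alpha_s=\sum_tR_{st}\,dw_t\tag{2}$$
for a smooth invertible matrix $R$. After a linear change of $w$, we may assume that $R(p)$ has diagonal entries $1$ and all other entries $-\varepsilon$, where $\varepsilon>0$ and $(k-1)\varepsilon<1$. Then,
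$$\partial_t\Gamma(0)=d_t(p)-\varepsilon\sum_{s\ne t}d_s(p).$$
For small $\varepsilon$, these vectors lie in $\operatorname{int}C'$, and $\xi$ is positive at them. Hence, near $0$, the map $\Gamma$ is order-preserving and $\xi\Gamma$ is strictly increasing in each variable.

*Step 3: Bellman equation.* Consider the map $x\mapsto(x_{[s]},(w_t(x))_{t\ne s})$. By (2), near $p$, the form $dw_s$ vanishes on the kernel of its differential. This kernel is therefore $\bigoplus_{t\ne s}\mathcal D_t$, and a dimension count shows that the map is a submersion. It follows that, locally,
$$w_s(x)=H_s(x_{[s]},w(x)),$$
where $H_s(x_{[s]},z)$ is smooth near $(p_{[s]},0)$ and independent of $z_s$. By (2), its differential in $x_{[s]}$ at that point is $\alpha_s(p)\ne0$, and $\partial H_s/\partial z_t=\varepsilon$ for $t\ne s$.

Choose a small cube $V^0$ centered at $0$, and then a sufficiently small box neighborhood $U^0$ of $p$. For $x\in U^0$, the maps $T_x$ are order-preserving contractions on $V^0$ with a common constant. Since $T_p(0)=0$, we can also ensure that $T_x(V^0)\subseteq V^0$ and $w(x)\in V^0$. Thus, $w$ is the value function of a dynamic program on $U^0$.

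*Step 4: Quasiconvexity.* By the implicit function theorem, there is a smaller cube $V$ centered at $0$ such that, for each $z\in V$ and each $t$, the equation $H_t(x_{[t]},z)=z_t$ has a solution in $U^0_{[t]}$. Choose a box neighborhood $U\subseteq U^0$ of $p$ with $T_x(V)\subseteq V$ for $x\in U$.

Suppose that the program on $U$ and $V$ is not quasiconvex. Then, there are a state $s$, a point $z\in V$, and a segment in one argument of $U_{[s]}$, such that $H_s(\cdot,z)$ is larger at some point $x_{[s]}$ of the segment than at both ends.

Replace $z_s$ by $H_s(x_{[s]},z)$. This keeps $z$ in $V$ and does not change $H_s(\cdot,z)$. Complete $x_{[s]}$ to a point $x\in U^0$ with $T_x(z)=z$, so that $w(x)=z$. Let $y$ be obtained from $x$ by replacing $x_{[s]}$ with either end of the segment. Then, $T_y(z)\le z$ and $T_y(z)\ne z$. By (1), $w(y)\le w(x)$ and $w(y)\ne w(x)$, whence $u(y)<u(x)$. As this holds for both ends, it contradicts the quasiconvexity of $u$ in each argument. □

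**Remark 6.1.** Theorem 6.2 is local, and its exceptional set may contain the minimizers. We do not claim a global Bellman equation. Theorem 4.1 gives the global one-deviation property of transversal maps without one.
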